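# The Quantizing Loss of Lattice Intersections

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose a point of $\mathbb R^n$ is quantized with respect to several lattices $\Lambda_1,\dots,\Lambda_r$ at once, each an orthogonal sum of lattices of dimension at most $k$. Let $G$ be the normalized mean squared error of the resulting honeycomb, for entropy coding at high rate. We show that if no two summands have a nonzero dual vector in common, or if the lattices are independently dithered, then
$$\log(2\pi eG)\ \ge\ \frac{\log k-O(\log\log k)}{k}$$
for all $n$ and $r$. To first order this is Zador's sphere bound in dimension $k$, rather than $n$, and a single $k$-dimensional lattice attains it. Under the same hypothesis, $G$ is bounded away from $1/(2\pi e)$ for every fixed $k$. For lattices in arbitrary position the displayed bound holds with leading term $\log(k/r)$.

## 1. Introduction

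Sloane and Beferull-Lozano [11], following [2], considered quantizing $x\in\mathbb R^n$ by recording its closest point in each of several lattices $\Lambda_1,\dots,\Lambda_r$. The cells of this quantizer are the intersections of the Voronoi cells of the $\Lambda_i$, and they form a *honeycomb*. The $\Lambda_i$ are taken to be orthogonal sums of small lattices such as $\mathbb Z$, $A_2$ or $D_4$, so that the closest points are easy to find.

Two of the hopes expressed in [11] were that this construction might help in finding good quantizers in high dimensions, and that it might outperform lattice quantizers. The four honeycombs analyzed there have normalized mean squared error $G$ between $0.124$ and $0.158$, which is poor. However, they all have $n\le4$ and $r\le4$.

Such examples leave open what happens when $n$ and $r$ are large. The intersection lattice can then be as good as we please, since every rational lattice is an intersection of rectangular lattices. (Extend each basis vector of its dual to $n$ orthogonal vectors of the dual, and apply [11, Lemma 1].) Nor does the shape of an individual cell present an obvious obstacle, since an intersection of half-spaces can be arbitrarily round. Zador's sphere bound [14] gives only
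$$\log(2\pi eG)\ \ge\ \frac{\log n-O(1)}{n},$$
and this tends to $0$.

We will show that, under an independence condition, the dimension that matters is that of the summands.

Call two summands *independent* if their duals have only $0$ in common, or if they belong to lattices that have been given independent uniform random translations (*dithers*). The first condition holds whenever the subspaces spanned by the two summands meet only in $0$. Let $D$ be the least number of colors needed to color all the summands so that any two of the same color are independent. The summands of one lattice are orthogonal, so always $D\le r$.

**Theorem.** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda_1,\dots,\Lambda_r$ be lattices in $\mathbb R^n$, possibly translated, each an orthogonal sum of lattices of dimension at most $k$. Then their honeycomb satisfies*
$$\log(2\pi eG)\ \ge\ \frac{c}{kD},\tag{1}$$
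*and, if $k\ge3$,*
$$\log(2\pi eG)\ \ge\ \frac{\log(k/D)-13\log\log k-C}{k}.\tag{2}$$

Let $G_k$ be the smallest value of $G$ for a single $k$-dimensional lattice. Ordentlich [8] proved that $G_k$ is within a factor $1+O(1/k)$ of the value for a ball, so $\log(2\pi eG_k)=(\log k+O(1))/k$. A single lattice is the case $r=D=1$ of our construction. This gives the following.

**Corollary.** *The infimum of $\log(2\pi eG)$ over all honeycombs with $D=1$ and summands of dimension at most $k$, with $n$ and $r$ unrestricted, is positive for every $k$. As $k\to\infty$ it is $(\log k+O(\log\log k))/k$.*

So for large $k$, intersecting any number of lattices with independent summands removes only a vanishing fraction of the loss of the best single summand. The same is true without any independence condition if $r=k^{o(1)}$. Table 1 shows that $D=1$ is the usual situation in [11], where the summands mostly span distinct real, complex or quaternionic lines.

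| Intersection | Lattices $\Lambda_i$ | $r$ | $k$ | $D$ |
|---|---|---|---|---|
| $A_2$, bcc | rectangular | 3 | 1 | 1 |
| fcc | prismatic | 4 | 2 | $\le4$ |
| $D_4$ | $\mathbb Z^4$ | 3 | 1 | 1 |
| $E_6^*$ | $A_2^3$ | 4 | 2 | 1 |
| $E_8$ | $A_2^4$ | 10 | 2 | 1 |
| $E_8$ | $D_4^2$ | 5 | 4 | 1 |
| $K_{12}$ | $A_2^6$ | 21 | 2 | 1 |
| Leech | $\mathbb Z^{24}$ | 4095 | 1 | 1 |

*Table 1. Parameters of some decompositions from [11].*

The closest earlier results that we know of concern scalar quantization of redundant measurements, the case $k=1$. Thao and Vetterli [13] and Goyal, Vetterli and Thao [7] study how fast the error can decrease with the redundancy in a fixed dimension. They do not bound $G$ uniformly in the dimension.

The idea of the proof is as follows. The loss measures how far the quantizing error is from being Gaussian, as Zamir and Feder [15] observed for lattices. Suppose we are told the cell containing $x$, together with a noisy copy of $x$. The walls of the cell then locate $x$ unusually well in about $n/k$ directions. This persists while the variance of the noise changes by a factor of nearly $k$, which produces the logarithm.

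Section 2 gives the notation. Section 3 expresses the loss in terms of added noise and chooses coordinates. Section 4 studies a single convex cell. Section 5 proves (1), and Section 6 proves (2). The final section contains some comments.

## 2. Notation

It is convenient to allow arbitrary linear maps. A *component* consists of a lattice $L_j\subset\mathbb R^{k_j}$ with $k_j\le k$, a linear surjection $A_j:\mathbb R^n\to\mathbb R^{k_j}$, and an *offset* $s_j\in\mathbb R^{k_j}/L_j$. It partitions $\mathbb R^n$ according to the point of $L_j$ closest to $A_jx+s_j$. Its cells are cylinders over translates of one convex body in the subspace $W_j=A_j^{\mathsf T}\mathbb R^{k_j}$. In the Theorem the $L_j$ are the summands and the $A_j$ are orthogonal projections.

We take finitely many components whose subspaces $W_j$ span $\mathbb R^n$. The honeycomb is the common refinement of their partitions. Its cells are convex and have bounded diameter.

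The vector of offsets $s=(s_j)$ is random, and its law is invariant under $(s_j)\mapsto(s_j+A_jx)$ for every $x\in\mathbb R^n$. For a fixed honeycomb we take $s$ uniform on the closure of its orbit, which amounts to placing the origin at random. For dithered lattices the $s_j$ are independent. In every case each $s_j$ is uniform.

Let $K$ be the cell containing the origin, and let $\operatorname{Cov}K$ be the covariance matrix of the uniform distribution on $K$. Put
$$\Sigma=\mathbb E\operatorname{Cov}K,\qquad h=\mathbb E\log\operatorname{vol}K,\qquad G=\frac{\operatorname{tr}\Sigma}{n\,e^{2h/n}}.$$
For a periodic honeycomb this is the figure of merit of [11], [12]. Logarithms are natural. We will bound
$$\Delta=\log\det(2\pi e\Sigma)-2h\ \le\ n\log(2\pi eG),\tag{3}$$
where the inequality is that of the arithmetic and geometric means. Linear changes of coordinates leave $\Delta$ unchanged.

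The only property of the coloring that we use is that *$s_i$ and $s_j$ are independent random variables whenever $i\ne j$ have the same color*. For dithers this is clear. Otherwise $A_i^{\mathsf T}L_i^*\cap A_j^{\mathsf T}L_j^*=\{0\}$. By invariance, the Fourier coefficient of the law of $(s_i,s_j)$ at $(a,b)\in L_i^*\times L_j^*$ vanishes unless $A_i^{\mathsf T}a+A_j^{\mathsf T}b=0$, that is, unless $a=b=0$. So the pair is uniformly distributed.

**Further terminology.** Inequalities between symmetric matrices refer to the positive semidefinite order, and $\|M\|^2=\operatorname{tr}M^{\mathsf T}M$. The letters $c_i$, $C_i$ denote positive absolute constants.

## 3. Adding Gaussian noise

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, independent of $s$. For $t>0$ let $K^t$ be the cell containing $\sqrt t\,Z$. Given $s$ and $K^t$, the vector $Z$ is a standard Gaussian conditioned to lie in $K^t/\sqrt t$. Let $p$ be the Gaussian measure of this set, and define
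$$V=-\log p,\qquad m=\mathbb E[Z\mid s,K^t],\qquad T=I-\operatorname{Cov}(Z\mid s,K^t),$$
$$H(t)=\mathbb EV,\qquad S(t)=\mathbb ET.$$
The dependence of $V$, $m$, $T$ on $t$ is suppressed.

The same definitions, applied to the cell $K_j^t$ of the $j$th component, give $V_j,m_j,T_j,H_j,S_j$. The vectors and matrices among these are supported on $W_j$.

Now $H(t)$ is the Shannon entropy of $K^t$ given $s$. Subadditivity of entropy and the law of total variance therefore give
$$H\le\sum_jH_j,\qquad \mathbb E[T\mid s,K_j^t]\ge T_j.\tag{4}$$

There is a second description of these quantities. For any nonnegative function $f$ on convex bodies, invariance gives
$$\mathbb E\,\frac{1_{\{x\in K\}}f(K-x)}{\operatorname{vol}K}=\mathbb E\,\frac{1_{\{-x\in K\}}f(K)}{\operatorname{vol}K}.$$
Integrating over $x$ shows that the origin is uniformly distributed in $K$, given $K$ up to translation. Also $K^t-\sqrt tZ$ has the law of $K$ and is independent of $Z$. So we may write $K^t=P-Y$, where $P$ is the cell translated to have centroid $0$, and $Y$ is a uniform point of $P$ plus independent Gaussian noise of covariance $tI$.

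Let $u$ be the convolution of $1_P$ with the density of this noise. Given $P$, the vector $Y$ has density $u/\operatorname{vol}P$, and
$$p=u(Y),\qquad m=\sqrt t\,\nabla\log u(Y),\qquad T=-t\,\nabla^2\log u(Y).$$
Thus $H+h$ is the differential entropy of $Y$ given $P$, and $S/t$ is its mean Fisher information matrix. For a component, $P$ is a fixed body in $W_j$.

We use the following standard facts, both for the honeycomb and for each component (on $W_j$):
$$0\le T\le I,\qquad S=\mathbb E\,mm^{\mathsf T},\qquad S\ge t(\Sigma+tI)^{-1},\tag{5}$$
$$2tH'=\operatorname{tr}S,\qquad tS'=S-\mathbb ET^2.\tag{6}$$
Here $T\ge0$ because $u$ is log-concave, and the last part of (5) is the Cramér–Rao inequality. Equations (6) are de Bruijn's identity and the formula for the derivative of the Fisher information matrix [9]. They may be averaged over $P$ because $T$ is bounded.

For a fixed body, $u|\log u|$ and $u\log^2u$ decay like a Gaussian function of $\operatorname{dist}(y,\partial P)/\sqrt t$. Hence $H_j$ and $\mathbb EV_j^2$ are $O(\sqrt t)$ as $t\to0$. By (4) so is $H$, and in particular $h$ is finite. We may therefore define
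$$R=\int_0^1S(t)\,\frac{dt}t,\qquad\text{so that}\qquad\operatorname{tr}R=2H(1),$$
and likewise $R_j$.

By (5) and (6), $S(t)$ increases from $0$ and $S(t)/t$ decreases. Integrating (6) gives
$$2H(t)-\operatorname{tr}S(t)=\int_0^t\mathbb E\operatorname{tr}T^2\,\frac{d\tau}\tau\qquad(t>0),\tag{7}$$
$$R-\frac{S(t)}t=\int_0^t\mathbb ET^2\,\min(1,\tau^{-1})\,\frac{d\tau}\tau\qquad(t\ge1),\tag{8}$$
where the integrands are taken at noise level $\tau$. It follows that
$$S(t)\le\max(1,t)\,R\quad(t>0),\qquad 2H(t)\le t\operatorname{tr}R\quad(t\ge1).\tag{9}$$
Again (7)–(9) hold for each component.

The first lemma bounds the loss by the fluctuations of $T$. Calculations of this kind are familiar in stochastic localization; see for example [5].

**Lemma 1.** $\displaystyle\Delta\ \ge\ \int_0^\infty\mathbb E\|T-S\|^2\,\frac{dt}t.$

**Proof.** Let $\delta(t)=2H+\log\det(I-S)$, so that $\delta(0+)=0$. By (6),
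$$t\delta'=\operatorname{tr}\big[(I-S)^{-1}(\mathbb ET^2-S^2)\big]\ \ge\ \mathbb E\|T-S\|^2.$$
A Gaussian maximizes entropy for given covariance, so $2H\le\log\det(2\pi e(\Sigma+tI))-2h$. By (5), $I-S\le\Sigma(\Sigma+tI)^{-1}$. Hence $\delta(t)\le\Delta$ for all $t$. ∎

We will estimate the integrand using test matrices. Suppose $S(t)\le\theta I$, and let $M_j\ge0$ be bounded random matrices determined by $s$ and $K^t_j$. Expanding $\|T-S-\sum M_j\|^2\ge0$ and using (4), we obtain
$$\mathbb E\|T-S\|^2\ \ge\ 2\sum_j\mathbb E\operatorname{tr}\big[(T_j-\theta I)M_j\big]-\mathbb E\Big\|\sum_jM_j\Big\|^2.\tag{10}$$

Next we choose coordinates in which the components are evenly spread over all directions. The variational argument is modeled on those of Barthe [1] and Forster [6].

**Lemma 2.** *For any $w>0$ and $0<\varepsilon\le1$ there is a linear change of coordinates after which $\sum_jR_j+\varepsilon R=wI$. In these coordinates*
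$$\sum_jR_j\le wI,\qquad S(t)\le\max(1,t)\,\frac w\varepsilon\,I,\qquad\sum_j\operatorname{tr}R_j\ge\frac{wn}{1+\varepsilon}.\tag{11}$$

**Proof.** Let $H[\Omega]$ and $H_j[\Omega]$ be the entropies obtained when the noise has covariance $\Omega>0$. Put
$$F(\Omega)=\int_0^1\Big(\sum_jH_j[t\Omega]+\varepsilon H[t\Omega]\Big)\frac{dt}t-\frac w2\log\det\Omega.$$
The gradient of each entropy is half the corresponding Fisher information matrix [9]. That matrix is continuous and decreasing in $\Omega$, which justifies differentiating under the integral sign. So $F$ is differentiable, and
$$2\nabla F(I)=\sum_jR_j+\varepsilon R-wI.$$

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Sigma^{-1}\Omega$. Integrating the Cramér–Rao inequality gives $2H[t\Omega]\ge\sum_i\log(1+t\mu_i)$. Hence
$$F(\Omega)\ \ge\ \sum_i\Big(\frac\varepsilon4\,(\log_+\mu_i)^2-\frac w2\log\mu_i\Big)-\frac w2\log\det\Sigma.$$
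Each term of the sum is bounded below and tends to $\infty$ as $\mu_i\to0$ or $\infty$. So $F$ attains its minimum. Choose coordinates in which the minimizer is $I$.

The inequalities (11) now follow from (9) and from $\operatorname{tr}R\le\sum_j\operatorname{tr}R_j$, which is a case of (4). ∎

## 4. A single convex cell

In this section we consider one component and drop the subscript $j$, so $P$ is a fixed convex body. It is essential that the constants do not depend on its dimension.

We use two known theorems.

- *Ehrhard's inequality* [4]. Let $\gamma$ be standard Gaussian measure and $\Phi$ the normal distribution function. Then $\Phi^{-1}(\gamma(A))$ is concave under Minkowski combinations of convex sets $A$.
- *The contraction theorem* [3], in one dimension. Let $g$ be standard normal. A random variable whose density is the normal density times a log-concave function has the law of $f(g)$ for some nondecreasing 1-Lipschitz $f$.

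Ehrhard's inequality is used for a related concentration estimate in [10].

**Lemma 3.** *For every $t>0$:*

(a) $T\ge mm^{\mathsf T}/(2V+3)$;

(b) $|m|^2\le2V-c_1\min(V,1)$;

(c) $\mathbb E\sqrt V\ge\sqrt H-1$;

(d) *if $H\le1$ then $\mathbb EV^2\le C_1H$.*

**Proof.** Let $\psi(z)=-\log(1-\Phi(z))$ and $\lambda=\psi'$. Conditional on $g>z$, the variable $g$ has mean $\lambda(z)$ and variance $1-\lambda'(z)$, and $\lambda'=\lambda(\lambda-z)\in(0,1)$. Define $\zeta(y)$ by $u=e^{-\psi(\zeta)}$. Ehrhard's inequality, applied to translates of $P/\sqrt t$, shows that $\zeta$ is convex.

(a) We have $m=-\sqrt t\,\lambda(\zeta)\nabla\zeta$ and
$$T=t\lambda(\zeta)\nabla^2\zeta+t\lambda'(\zeta)\nabla\zeta\nabla\zeta^{\mathsf T}\ \ge\ \frac{\lambda'(\zeta)}{\lambda(\zeta)^2}\,mm^{\mathsf T}.$$
Now $\lambda^2/\lambda'=1+z/(\lambda-z)$, which is at most $1$ for $z\le0$. For $z>0$, Laplace's continued fraction for the normal tail gives $\lambda-z\ge z/(z^2+2)$. Then $\lambda^2/\lambda'\le z^2+3\le2\psi+3$.

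(b) Among sets of given Gaussian measure, a half-space has its Gaussian centroid farthest from the origin. So $|m|\le\lambda(\zeta)$. The function $2\psi-\lambda^2$ vanishes at $-\infty$ and has derivative $2\lambda(1-\lambda')>0$. Its ratio to $\psi$ tends to $2$ at $-\infty$. It is therefore at least $c_1\min(\psi,1)$.

For the remaining parts, let $\eta$ be an independent exponential variable of mean $1$, and define $\xi$ by $\psi(\xi)=V+\eta$. Then $e^{-\psi(\xi)}=u(Y)e^{-\eta}$ is the height of a uniform random point under the graph of $u$. Hence $\xi$ has density
$$\Phi'(z)\,\frac{\operatorname{vol}\{y:\zeta(y)<z\}}{\operatorname{vol}P}.$$
The second factor is log-concave, by the convexity of $\zeta$ and the Brunn–Minkowski inequality. So $\xi$ has the law of $f(g)$ with $f$ nondecreasing and 1-Lipschitz. Since $\psi(g)$ has the law of $\eta$ and $V\ge0$, we also have $f(x)\ge x$.

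(c) As $\lambda^2\le2\psi$, the function $\sqrt\psi$ is 1-Lipschitz. By the Gaussian Poincaré inequality, $\sqrt{V+\eta}$ has variance at most $1$. Its second moment is $H+1$, so its mean is at least $\sqrt H$. Finally $\sqrt{V+\eta}\le\sqrt V+\sqrt\eta$ and $\mathbb E\sqrt\eta\le1$.

(d) We have
$$H=\mathbb E[\psi(f(g))-\psi(g)],\qquad\mathbb EV^2\le\mathbb E[\psi(f(g))^2-\psi(g)^2],$$
and both integrands are nonnegative. Let $d=f(0)$. For $x\le0$ we have $f(x)\ge x+d$, so the convexity of $\psi$ gives $H\ge d\,\mathbb E[\lambda(g);\,g\le0]$. Thus $d\le C_2H\le C_2$.

When $g\le0$, the second integrand is at most $2\psi(C_2)$ times the first. When $g>0$ we have $f(g)\le g+d$, so the second integrand is at most $2d\,\psi(g+C_2)\lambda(g+C_2)$. Both contributions are at most an absolute constant times $H$. ∎

**Lemma 4.** *There are absolute constants $c_2,v>0$ such that, whenever $H(t)\le1$,*
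$$\int_0^t\mathbb E[\operatorname{tr}T^2;\,V\le v]\,\frac{d\tau}\tau\ \ge\ c_2H(t).$$

**Proof.** Without the restriction $V\le v$, (7) shows that the integral equals $\mathbb E[2V-|m|^2]$, evaluated at $t$. By Lemma 3(b) this is at least $c_1\mathbb E\min(V,1)$. By Cauchy–Schwarz and Lemma 3(d),
$$H^2\le\mathbb E\min(V,1)\cdot\mathbb E[V\max(V,1)]\le(1+C_1)H\;\mathbb E\min(V,1).$$
So the unrestricted integral is at least $c_1H/(1+C_1)$.

The heat equation for $u$ and integration by parts give
$$t\frac d{dt}\mathbb EV^2=\mathbb E[(V-1)|m|^2]=\mathbb E[V\operatorname{tr}T].$$
Since $T^2\le T$, the part of the integral with $V>v$ is therefore at most $\mathbb EV^2/v\le C_1H/v$, again evaluated at $t$. Take $v=2C_1(1+C_1)/c_1$. ∎

## 5. Components of one color

Lemma 4 lets us restrict attention to cells that the noise hits with probability at least $e^{-v}$. For these cells, the common noise $Z$ can increase the overlap between two independent components by only a bounded factor. This is the only place where the coloring is used.

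**Lemma 5.** *There are absolute constants $c_3>0$ and $0<\theta_0\le1$ such that, in the coordinates of Lemma 2 with $w/\varepsilon\le\theta_0$,*
$$\Delta\ \ge\ \frac{c_3}D\sum_j\min(1,\operatorname{tr}R_j).$$

**Proof.** Put $h_j=\min(1,H_j(1))$, which is at least $\frac12\min(1,\operatorname{tr}R_j)$. Choose $t_j\in(0,1]$ with $H_j(t_j)=h_j$. Fix a color. Let $M_j=T_j$ if $j$ has this color, $t\le t_j$ and $V_j\le v$. Otherwise let $M_j=0$. For $t\le1$, (9) and (11) give
$$S\le\theta_0I,\qquad\sum_j\mathbb EM_j\le\theta_0I.$$

Given $s_j$, the matrix $M_j$ is a positive semidefinite function of the cell $K_j^t$. It vanishes unless that cell has probability at least $e^{-v}$. Therefore
$$M_j\le e^v\,\mathbb E[M_j\mid s_j].$$
If $i\ne j$ have the same color, their offsets are independent, and so
$$\mathbb E\operatorname{tr}(M_iM_j)\le e^{2v}\operatorname{tr}(\mathbb EM_i\,\mathbb EM_j).$$
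It follows that
$$\mathbb E\Big\|\sum_jM_j\Big\|^2\le\sum_j\mathbb E\operatorname{tr}M_j^2+e^{2v}\theta_0\sum_j\mathbb E\operatorname{tr}M_j.$$
Since $T_jM_j=M_j^2$, inequality (10) gives
$$\mathbb E\|T-S\|^2\ge\sum_j\Big(\mathbb E\operatorname{tr}M_j^2-(2+e^{2v})\theta_0\,\mathbb E\operatorname{tr}M_j\Big).$$

Integrate against $dt/t$ over $(0,1]$. For each $j$ of the chosen color, the integral of $\mathbb E\operatorname{tr}M_j^2$ is at least $c_2h_j$ by Lemma 4. The integral of $\mathbb E\operatorname{tr}M_j$ is at most $2h_j$ by (6).

Choose $\theta_0$ so that $2(2+e^{2v})\theta_0\le c_2/2$. Then Lemma 1 gives $\Delta\ge\frac12c_2\sum h_j$, the sum being over the chosen color. Averaging over the $D$ colors completes the proof. ∎

**Proof of (1).** Take $\varepsilon=1$ and $w=\theta_0/k$. Each $R_j$ has rank at most $k$, so (11) gives $\operatorname{tr}R_j\le wk\le1$ and $\sum_j\operatorname{tr}R_j\ge wn/2$. By Lemma 5, $\Delta\ge c_3\theta_0n/(2kD)$. Now use (3). ∎

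## 6. The sharp leading term

We turn to (2). Since $\Delta\ge0$, by increasing $C$ we may assume that $k$ exceeds any given absolute constant. Put
$$\ell=\log k,\qquad\varepsilon=\frac1\ell,\qquad w=\frac{D\ell^9}k,\qquad\theta=\frac1{16\ell^3},\qquad t_*=\frac{\theta\varepsilon}w=\frac k{16D\ell^{13}}.$$
It is enough to prove that
$$\Delta\ \ge\ \frac nk\big(\log t_*-O(1)\big).\tag{12}$$
Throughout this section the implied constants are absolute.

We may assume $t_*\ge1$, and we use the coordinates of Lemma 2. Then $S(t)\le\theta I$ for $t\le t_*$. Also $w/\varepsilon\le\theta\le\theta_0$ and $\log t_*\le\ell$.

Let $B_j=R_j/w$, so that $\sum_jB_j\le I$. By (5), $B_j$ is positive definite on $W_j$, and $B_j^{-1}$ will denote its inverse there. Let the $M_j$ be symmetric and supported on $W_j$, and let $M=\sum_jM_j$. By Cauchy–Schwarz,
$$\|M\|^2=\sum_j\operatorname{tr}(MM_j)\le\Big(\sum_j\operatorname{tr}MB_jM\Big)^{1/2}\Big(\sum_j\operatorname{tr}M_jB_j^{-1}M_j\Big)^{1/2}.$$
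The first factor is at most $\|M\|$, so $\|M\|^2\le\sum_j\operatorname{tr}M_jB_j^{-1}M_j$. For test matrices $M_j$ as in (10), Lemma 1 now gives
$$\Delta\ge\sum_j\int_0^{t_*}\Gamma_j\,\frac{dt}t,\qquad\Gamma_j=\mathbb E\operatorname{tr}\big[2(T_j-\theta I)M_j-M_jB_j^{-1}M_j\big].\tag{13}$$
The components no longer interact in (13), and we may choose each $M_j$ separately.

Call a component *strong* if $\operatorname{tr}R_j\ge32\ell^6$, and *weak* otherwise.

**Lemma 6.** *For a strong component, $M_j$ can be chosen so that*
$$\int_0^{t_*}\Gamma_j\,\frac{dt}t\ \ge\ \frac{\operatorname{tr}R_j}{wk}\big(\log t_*-O(1)\big).$$

**Proof.** We drop the subscript $j$ and write $\rho=\operatorname{tr}R$. There are two cases. In the first the cell behaves like a ball, and supplies one direction of small variance at every noise level. In the second $\operatorname{tr}T^2$ is large on average, and $T$ itself serves as a test.

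*Case 1: $\operatorname{tr}S(t_*)\ge(1-\ell^{-2})\,t_*\rho$.*

Take $M=0$ for $t<1$. Let $1\le t\le t_*$ and put $q=t\rho$. Since $S(t)/t$ decreases, (5), (7) and (9) give
$$(1-\ell^{-2})\,q\ \le\ \mathbb E|m|^2\ \le\ 2H\ \le\ q.\tag{14}$$
Put
$$U=2V+3,\qquad a=\frac{|m|^2}U,\qquad\chi=m^{\mathsf T}B^{-1}m,\qquad M=\frac{(a-\theta)_+}{\chi}\,mm^{\mathsf T},$$
with $M=0$ if $m=0$. By Lemma 3(b) we have $a\le1$, so $0\le M\le B$.

Lemma 3(a) gives $m^{\mathsf T}Tm\ge a|m|^2$. Hence, by Cauchy–Schwarz,
$$\Gamma\ \ge\ \mathbb E\,\frac{|m|^2(a-\theta)_+^2}\chi\ \ge\ \frac{\big(\mathbb E\,|m|(a-\theta)_+\big)^2}{\mathbb E\chi}.$$
By (9), the denominator is $\mathbb E\chi=\operatorname{tr}(B^{-1}S)\le twk$.

For the numerator, note that
$$|m|\,a=\sqrt U\,a^{3/2}\ \ge\ \sqrt U-\tfrac32\sqrt U\,(1-a)\ \ge\ \sqrt{2V}-\tfrac32\sqrt{U-|m|^2}.$$
Using Lemma 3(c), Jensen's inequality and (14), we obtain
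$$\mathbb E\,|m|(a-\theta)_+\ \ge\ \sqrt{(1-\ell^{-2})q}-\sqrt2-\tfrac32\sqrt{\ell^{-2}q+3}-\theta\sqrt q.$$
As $q\ge\ell^2$, the right side is $\sqrt q\,(1-O(1/\ell))$. Thus
$$\Gamma\ge\frac\rho{wk}\big(1-O(1/\ell)\big).$$
Integrating over $[1,t_*]$ and using $\log t_*\le\ell$ gives the claim.

*Case 2: $\operatorname{tr}S(t_*)<(1-\ell^{-2})\,t_*\rho$.*

Let $\alpha=\min(1,1/t)$. By (8) and (9),
$$\int_0^{t_*}\alpha\,\mathbb E\operatorname{tr}T^2\,\frac{dt}t\ge\frac\rho{\ell^2},\qquad\int_0^{t_*}\alpha S\,\frac{dt}t\le(1+\log t_*)R\le2\ell R.\tag{15}$$
Let $b=\theta\rho/(wk)$, and let $\Pi$ be the orthogonal projection onto the eigenspaces of $B$ with eigenvalue at least $b$. Since $R=wB$ has rank at most $k$,
$$\operatorname{tr}[(I-\Pi)R]\le wbk=\theta\rho.\tag{16}$$

Take $M=\alpha b\,\Pi T\Pi$. Then $\operatorname{tr}TM=\alpha b\|\Pi T\Pi\|^2$, and $\operatorname{tr}MB^{-1}M$ is no larger than this. Also, since $T^2\le T$,
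$$\|\Pi T\Pi\|^2\ge\|T\|^2-2\|(I-\Pi)T\|^2\ge\operatorname{tr}T^2-2\operatorname{tr}[(I-\Pi)T].$$
Therefore
$$\Gamma\ge\alpha b\,\Big(\mathbb E\operatorname{tr}T^2-2\operatorname{tr}[(I-\Pi)S]-2\theta\operatorname{tr}S\Big).$$
By (15), (16) and $\rho\ge32\ell^6$,
$$\int_0^{t_*}\Gamma\,\frac{dt}t\ \ge\ b\rho\Big(\frac1{\ell^2}-8\ell\theta\Big)=\frac\rho{wk}\cdot\frac\rho{32\ell^5}\ \ge\ \frac\rho{wk}\,\ell.$$
This suffices because $\ell\ge\log t_*$. ∎

**Proof of (2).** Suppose first that the weak components satisfy $\sum\operatorname{tr}R_j\ge wn/\ell$. Each of them has $\min(1,\operatorname{tr}R_j)\ge\operatorname{tr}R_j/(32\ell^6)$. So Lemma 5 gives
$$\Delta\ \ge\ \frac{c_3\,wn}{32D\ell^7}=\frac{c_3\,\ell^2}{32}\cdot\frac nk.$$
For large $k$ this exceeds $n\ell/k$, and (12) follows.

Otherwise, by (11), the strong components satisfy
$$\sum\operatorname{tr}R_j\ \ge\ wn\Big(\frac1{1+\varepsilon}-\frac1\ell\Big)\ \ge\ wn\Big(1-\frac2\ell\Big).$$
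In (13), take $M_j=0$ for the weak components and use Lemma 6 for the strong ones. We may assume that the factor $\log t_*-O(1)$ in that lemma is positive, since otherwise (12) is trivial. Then
$$\Delta\ \ge\ \frac nk\Big(1-\frac2\ell\Big)\big(\log t_*-O(1)\big).$$
As $\log t_*\le\ell$, this proves (12). Together with (3) it gives (2). ∎

## 7. Conclusions and comments

When the summands are independent, a honeycomb of the kind proposed in [11] can approach the limit $1/(2\pi e)$ only if the summands themselves grow in dimension. To first order it then approaches that limit no faster than the best single summand does. Neither the number of lattices nor the quality of their intersection enters the bound.

The proof applies to the more general components of Section 2. So it also covers redundant linear measurements that are split into blocks of length at most $k$, each block being quantized by an independently dithered lattice. For periodic honeycombs the fixed-rate figure of merit is at least $G$ [12], so the same bounds hold for it.

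We have not estimated $c$ or $C$, and the Theorem gives no useful numerical value for small $k$. For example, it does not decide whether an intersection of copies of $A_2^{n/2}$ can be better than $A_2$ itself.

The term $\log\log k$ is probably an artifact of the proof, and we expect the same of the dependence on $D$. Removing the latter would require a substitute for Lemma 5 when very many weak components have dual vectors in common.
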